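# Minimax adaptation over Besov balls from an order-optimal number of linear observations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We estimate a function in Gaussian white noise under the $\mathbb L^2$ risk and count the linear observations that the estimator uses. They may be chosen sequentially and at random, and their number is measured in expectation. First, we construct a Lepski-type wavelet procedure which attains the minimax rate over every Besov ball $B^s_{\pi,r}(R)$ with $\pi\ge2$ from $O(n^{1/(1+2s)})$ observations, without knowing the ball. This order is optimal. Second, we determine the order of the number of observations that the minimax rate requires for all $\pi,r\ge1$ and $s>(1/\pi-1/2)_+$. For $\pi<2$ there is a phase transition at $s=2/\pi-1$, where we obtain the exact power of the logarithm, and adaptation can cost a power of $n$, which we identify.

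*Key words:* Minimax, adaptive estimation, Lepski method, sequential design, wavelets, Besov spaces.

## 1 Motivation

Consider the Gaussian white noise model
$$dY_t=f(t)\,dt+n^{-1/2}dW_t,\qquad t\in[0,1],\tag{1.1}$$
with $f\in\mathbb L^2([0,1])$ unknown. The statistician learns about $f$ through integrals $Y(h)=\int_0^1h\,dY$. We call the evaluation of one such integral a *query*.

Our starting point is Theorem 3.2 of the paper [W]. It shows that a class of keep-or-kill wavelet estimators, truncated at a level chosen by the method of Lepskii (1990), satisfies
$$\sup_{f\in B^s_{\pi,r}(R)}\mathbb E_f\|\hat f-f\|_2^2=O\big(n^{-2s/(1+2s)}\big)\tag{1.2}$$
adaptively for $\pi\ge2$. The rate (1.2) is also attained adaptively for $\pi<2$: see Juditsky (1997), Birgé and Massart (2001) and Johnstone and Silverman (2005). Zhang (2005) attains even the exact minimax constant, for all $s>(1/\pi-1/2)_+$.

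All these procedures take whole resolution levels as their input. That of [W] examines about $n$ coefficients in order to keep about $n^{1/(1+2s)}$ of them at most. We ask how many queries are really needed.

Several neighbouring questions have been studied. Blanchard, Hoffmann and Reiß (2018) consider rules that read coefficients in order and stop early. They show that such rules cannot adapt while stopping near the oracle index, and that knowledge of the residual norm restores adaptation on a limited range only. Yang, Pilanci and Wainwright (2017) attain the minimax rate on a given Hilbert ball with sketches whose size is its effective dimension. Compressed sensing (Donoho (2006)) and its sequential versions (Indyk, Price and Woodruff (2011)) recover vectors of given sparsity from few linear forms. In (1.1), however, a query spread over many coefficients collects the noise of all of them. This is the noise folding of Arias-Castro and Eldar (2011). To our knowledge, the number of queries required for (1.2) has not been determined for $\pi<2$, nor for unknown $s$.

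Our results fall into two parts.

The first part concerns the range $\pi\ge2$ of [W]. One keep-or-kill procedure satisfies (1.2) on all these balls and makes $O(n^{1/(1+2s)})$ queries on average. No procedure satisfying (1.2) does better in order, even if it knows the ball. By contrast, a procedure that adapts over this range by querying single coefficients needs $n^{1-o(1)}$ queries even at $f=0$.

The second part covers all $\pi,r\ge1$ and $s>(1/\pi-1/2)_+$. We give matching upper and lower bounds for each ball, and the price of adaptation for families of balls off the line $s=2/\pi-1$. We also show that, for $\pi\ge2$, Zhang's exact constant can be retained if the number of queries is multiplied by a factor that diverges arbitrarily slowly. A version with a larger budget holds for $\pi<2$. Throughout, we count observations, not arithmetic operations.

Section 2 fixes the framework. Section 3 presents the procedure and treats $\pi\ge2$. Section 4 gives the general results. The proofs are collected in Section 5.

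## 2 Methodology

### 2.1 Wavelet bases and Besov balls

We use the orthonormal basis $\{\phi_{\tau,k}\}\cup\{\psi_{j,k}:j\ge\tau,\ 0\le k<2^j\}$ of Cohen, Daubechies and Vial (1993), with $\tau\ge1$. The coefficients of $f$ are $\alpha_{\tau,k}$ and $\beta_{j,k}$. Their empirical versions are $\hat\alpha_{\tau,k}=Y(\phi_{\tau,k})$ and $\hat\beta_{j,k}=Y(\psi_{j,k})$.

**Definition 2.1 (Besov balls).** Let $s,R>0$ and $1\le\pi,r\le\infty$. Put $c_j=2^{j(s+1/2-1/\pi)}\|\beta_{j,\cdot}\|_{\ell_\pi}$. Then $f\in B^s_{\pi,r}(R)$ if
$$\|\alpha_{\tau,\cdot}\|_{\ell_\pi}+\|(c_j)_{j\ge\tau}\|_{\ell_r}\le R .$$

When $s$ is below the regularity of the wavelet, this norm is equivalent to the one defined by moduli of smoothness. All our statements about orders of magnitude then hold for either definition.

To each ball we attach the quantities
$$\delta=\Big(\frac1\pi-\frac12\Big)_+,\qquad N=n^{\frac1{1+2s}},\qquad Q=N^{\frac{\delta}{s-\delta}}=n^{\gamma(s,\pi)},\qquad \gamma(s,\pi)=\frac{\delta}{(s-\delta)(1+2s)} .$$
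**We always assume $s>\delta$**, which is the condition for the ball to be compact in $\mathbb L^2$. With unlimited access to $Y$, the minimax risk is of order $N/n$ (Donoho and Johnstone (1998); Zhang (2005), display (3.10)).

### 2.2 Sequential procedures and their cost

**Definition 2.2.** A *procedure* makes queries $Y(h_1),Y(h_2),\dots$ with $h_i\in\mathbb L^2([0,1])$, stops after an almost surely finite number $T$ of them, and returns $\hat f$. Each query, the decision to stop and the output are measurable functions of the earlier answers and of an auxiliary random variable independent of $Y$. The *cost* of the procedure on a ball $B$ is $\sup_{f\in B}\mathbb E_fT$. A procedure, given for each $n$, is *rate-optimal* on $B$ if it satisfies (1.2).

For a data-dependent $h$, we define $Y(h)$ by expanding $h$ in the wavelet basis. Given the earlier answers, the noise remains white on the orthogonal complement of the earlier queries, so this series converges almost surely. Repeating a query gives the same answer.

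The letters $C,c,\epsilon$ denote positive constants which do not depend on $n$, $j$ or $f$. The Euclidean norm is written $\|\cdot\|$.

## 3 An adaptive wavelet procedure with few queries

### 3.1 The procedure

Fix a level $j$ and put $D=2^j$. Write
$$y=\sqrt n\,\hat\beta_{j,\cdot}=\theta+\xi,\qquad \theta=\sqrt n\,\beta_{j,\cdot},\qquad \xi\sim\mathcal N(0,\mathrm{Id}_D).$$
A linear form in $y$ costs one query. We reorder the $D$ indices by a uniform random permutation and call *nodes* the dyadic blocks of the new order.

**Searching a node $I$.** If $I=\{k\}$, query $y_k$ and declare $k$ *found*. Otherwise draw two fresh standard Gaussian vectors $g,g'\in\mathbb R^I$ and query $\langle g,y_I\rangle$ and $\langle g',y_I\rangle$. The node *passes* if
$$\tfrac12\big(\langle g,y_I\rangle^2+\langle g',y_I\rangle^2\big)>16|I| .\tag{3.1}$$
If it passes, search both of its halves. If not, abandon it.

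Thus (3.1) is a two-query substitute for the energy test of [W]. Estimating an energy by random projections goes back at least to Alon, Matias and Szegedy (1999). Recursive splitting of energetic blocks appears in Kushilevitz and Mansour (1993), and the successive elimination of empty locations in Haupt, Castro and Nowak (2011).

The treatment of the level has two parameters: a number $\omega\ge1$ and a power of two $q\ge64\,\omega j^4$. Put $b_*=D/q$ and $\omega_b=\omega\wedge b$. If $b_*\le512$, query every coordinate, let $S$ be the whole level and go to Step 3. Otherwise start at Step 1.

1. *Choice of a block size.* For each $l\ge1$ such that $b=b_l:=2^{-l}b_*\ge512$, search the first $M_l=\lceil q/l^2\rceil$ nodes of size $b$. Let $X_l$ be the number of these searches that find an index $k$ with $y_k^2\ge b$. There is an *alarm* at $b$ if $X_l\ge M_l/(b\,\omega_b)$. Let $\hat b$ be the smallest size with an alarm, or $b_*$ if there is none.

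2. *Scan.* Search all nodes of size $\hat b$. Let $S$ be the set of indices found in this step.

3. *Selection.* Put $\mathrm{pen}(A)=|A|\ln(eD/|A|)$ and $\mathrm{pen}(\emptyset)=0$. Let $\hat A$ maximize $\|y_A\|^2-17\,\mathrm{pen}(A)$ over $A\subset S$. Return $\hat\theta=y\mathbf 1_{\hat A}$.

Step 1 is a rule of Lepski type, since it selects the finest scale at which a test rejects. Step 3 uses a penalty of the form introduced by Birgé and Massart (2001).

To define the whole estimator, let $J=\lceil\ln^2n\rceil$ and choose a *profile* $(p_j)_{\tau\le j\le J}$ of nonnegative numbers. At level $j$, take for $q=q_j$ the least power of two not smaller than $64\,\omega j^4+p_j$. Query the scaling coefficients and set
$$\hat f=\sum_k\hat\alpha_{\tau,k}\phi_{\tau,k}+\sum_{j=\tau}^J\sum_{k\in\hat A_j}\hat\beta_{j,k}\psi_{j,k}.\tag{3.2}$$

### 3.2 Upper bounds

For $\theta\in\mathbb R^D$ let $V(t)=\sum_k(\theta_k^2\wedge t)$, and define
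$$\Gamma=\inf_{t\ge0}\{V(t)+De^{-t}\},\qquad \Phi=\sum_{b}\Big(V(b)\wedge\frac D{b\,\omega_b}\Big),\qquad \Psi=\sum_{l=1}^j\big(V(2^{-l}b_*)\wedge l^2b_*\big).$$
Sums over $b$ run over $b=1,2,4,\dots,D$.

**Proposition 3.1.** *There is an absolute constant $C$ such that, for every $\theta\in\mathbb R^D$, the treatment of one level makes on average at most $C(q+\omega\Phi)$ queries and satisfies*
$$\mathbb E\|\hat\theta-\theta\|^2\le C\big(1+\Gamma+\min\{V(b_*),\ \Phi+\Psi\}\big).$$

Summing over the levels gives our first result.

**Theorem 3.1.** *Let $\hat f$ be the procedure (3.2) with $\omega=1$ and $p_j=0$. For all $s>0$, $\pi\ge2$, $r\ge1$ and $R>0$ there is a constant $C$ such that, for $n$ large enough,*
$$\sup_{f\in B^s_{\pi,r}(R)}\mathbb E_f\|\hat f-f\|_2^2\le Cn^{-\frac{2s}{1+2s}},\qquad \sup_{f\in B^s_{\pi,r}(R)}\mathbb E_fT\le Cn^{\frac1{1+2s}} .$$

Theorem 4.1 below shows that the order of this cost is optimal.

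### 3.3 On procedures that query single coefficients

The saving in Theorem 3.1 requires queries that mix coefficients.

**Proposition 3.2.** *Suppose that a procedure queries only elements of the wavelet basis and is rate-optimal on $B^s_{\pi,r}(R)$. Then, at $f=0$ and for $n$ large enough,*
$$\mathbb E_0T\ge c\,N^{s/(s+1/2-1/\pi)} .$$

Take $\pi=2$ and $s$ small. A procedure of this kind which adapts over the range of Theorem 3.1 then has cost at least $n^{1-o(1)}$ on every ball.

**Remark 3.1.** In [W] the truncation level is described in two ways: through the first level whose energy is below the threshold, and through the last level whose energy is above it. These rules differ. The proof in [W] uses the second, and we understand its theorem in that sense. With no coefficient masked, the first rule reads $O(\ln n)$ coefficients on average at $f=0$. By Proposition 3.2 it is not rate-optimal.

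## 4 Optimal costs over general Besov balls

### 4.1 The cost for a given ball

For $B=B^s_{\pi,r}(R)$ define
$$m_n(B)=\begin{cases}N,& s>2\delta,\\[2pt] N(\ln n)^{\lambda},\quad\lambda=\dfrac{(1+2s-2/r)_+}{s},& s=2\delta,\\[6pt] Q,&\delta<s<2\delta.\end{cases}$$
The last two cases occur only for $\pi<2$.

**Theorem 4.1.** *Let $1\le\pi,r\le\infty$, $s>\delta$ and $R>0$.*

*(i) For a suitable $\omega$ and profile, depending only on $(s,\pi,r,n)$, the procedure (3.2) is rate-optimal on $B$ and has cost $O(m_n(B))$.*

*(ii) Every procedure that is rate-optimal on $B$ has cost at least $c\,m_n(B)$ for $n$ large enough. The constant $c>0$ depends only on $B$ and on the constant in (1.2).*

For example, the rate $n^{-2/3}$ costs $n^{1/3}$ queries, in order, on $B^1_{\pi,r}(R)$ with $\pi>1$. It costs $n^{1/3}\ln n$ on $B^1_{1,1}(R)$ and $n^{1/3}\ln^3n$ on $B^1_{1,\infty}(R)$.

### 4.2 The price of adaptation

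**Theorem 4.2.** *(i) Let $\gamma>0$. Let $\mathcal F$ be a finite, possibly empty, set of pairs $(s,\pi)$ with $\gamma(s,\pi)=\gamma$ and $s\neq2\delta$. There is a procedure (3.2), with $\omega=1$ and a profile depending only on $(\gamma,\mathcal F,n)$, which is rate-optimal and has cost*
$$O\big(n^{1/(1+2s)}+n^\gamma\big)$$
*on every ball $B^s_{\pi,r}(R)$ such that $\gamma(s,\pi)<\gamma$ or $(s,\pi)\in\mathcal F$.*

*(ii) If a procedure is rate-optimal on both $B=B^s_{\pi,r}(R)$ and $B^{s_0}_{\pi_0,r_0}(R_0)$, then for $n$ large enough its cost on $B$ is at least*
$$c\big(n^{1/(1+2s)}+n^{\gamma(s_0,\pi_0)}\big).$$

Consider a finite family of balls with $s\ne2\delta$. By Theorems 3.1 and 4.2, the optimal adaptive cost on a member $B$ is of order $N_B+\max_{B'}Q_{B'}$, and one procedure attains it on all members. The theorem also applies to continuous ranges, as follows.

**Corollary 4.1.** *Let $1/2<s_0<s_1$. There is a procedure that is rate-optimal with cost $O(n^{1/(1+2s)})$ on every ball with $s\in[s_0,s_1]$ and $\pi,r\ge1$ if and only if $s_1\le2s_0^2-1$.*

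### 4.3 Exact constants

Call an estimator *levelwise* if its coefficients at each level are functions of the empirical coefficients at that level. The scaling coefficients count as one level.

**Theorem 4.3.** *Let $\tilde f$ be a levelwise estimator, let $\gamma\ge0$ and let $\ell_n\to\infty$. There is a procedure $f^*$, depending only on these objects and on $n$, with the following property. On every ball $B$ with $\pi\ge2$ or $\gamma(s,\pi)<\gamma$, its cost is $O(\ell_nN+n^\gamma)$ and*
$$\mathbb E_f\|f^*-f\|_2^2\le\mathbb E_f\|\tilde f-f\|_2^2+o(N/n)\qquad\text{uniformly in }f\in B .$$

Zhang (2005, Theorem 3.4) constructs a levelwise estimator whose maximal risk is $1+o(1)$ times the minimax risk on every Besov ball with $s>\delta$. His balls use the sequence norm of his display (3.9), which is equivalent to ours once the scaling coefficients are numbered as the levels below $\tau$. With this choice of $\tilde f$, the procedure $f^*$ is exactly asymptotically minimax on each of his balls in the range of Theorem 4.3. The comparison is with all estimators that have unlimited access to $Y$.

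**Conclusion.** Adaptation to the Besov balls with $\pi\ge2$ requires no more observations, in order, than estimation on a known ball. For $\pi<2$ a second term $Q$ appears, which is the cost of excluding one isolated large coefficient.

## 5 Appendix: proofs

### Proof of Proposition 3.1

We use three lemmas, which are proved after the present proof. Their constants are absolute.

**Lemma 5.1.** *For any data-dependent set $S$, Step 3 gives $\mathbb E\|\hat\theta-\theta\|^2\le C(1+\Gamma+\mathbb E\|\theta_{S^c}\|^2)$.*

**Lemma 5.2.** *Let $b=b_l\ge512$ and $K_b=\#\{k:\theta_k^2\ge64b\}$. Then*
$$\mathbb P(\text{alarm at }b)\le\frac{8b\,\omega_bV(b)+1}D,\qquad bK_b\,\mathbb P(\text{no alarm at }b)\le32D\Big(\frac1{b\,\omega_b}+\frac1{M_l}\Big).$$

**Lemma 5.3.** *Steps 1 and 2 make on average at most $C(q+\omega\Phi+\mathbb E[D/\hat b])$ queries.*

If $b_*\le512$, the number of queries is $D\le512q$ and $S^c$ is empty, so Lemma 5.1 suffices. Assume $b_*>512$.

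*The number of queries.* By Lemma 5.2,
$$\mathbb E[D/\hat b]\le q+\sum_l\frac D{b_l}\,\mathbb P(\text{alarm at }b_l)\le q+1+\sum_b\Big(\frac Db\wedge8\omega_bV(b)\Big)\le q+1+8\omega\Phi .$$
Lemma 5.3 then gives the stated bound.

*The risk.* Given $y$ and the permutation, the left side of (3.1) is exponential with mean $\|y_I\|^2$. Hence
$$\mathbb P(I\text{ passes}\mid y,\text{ permutation})=\exp\big(-16|I|/\|y_I\|^2\big).\tag{5.1}$$
The sizes of the nodes on a branch below a node of size $b$ add up to less than $2b$. So a search of that node finds a given index $k$ in it with conditional probability at least
$$\exp(-32b/y_k^2).\tag{5.2}$$

Condition on $y$, the permutation and Step 1. By (5.2), the probability that $k\notin S$ is at most $1\wedge(32\hat b/y_k^2)$. Since $\theta_k^2\le2y_k^2+2\xi_k^2$, the product of this probability with $\theta_k^2$ is at most $\theta_k^2\wedge(64\hat b+2\xi_k^2)$. Therefore
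$$\mathbb E\|\theta_{S^c}\|^2\le\mathbb EV(64\hat b)+V(2)\le2\,\mathbb EV(64\hat b).$$
We have $V(at)\le aV(t)$ for $a\ge1$, so the right side is at most $128V(b_*)$.

For the other bound, note that $V(128b)-V(64b)\le64bK_b\le64V(b)$. Also, there is no alarm at $b_l$ when $512\le b_l<\hat b$. Telescoping, and using Lemma 5.2 with $D/M_l\le l^2b_*$, we get
$$\mathbb EV(64\hat b)\le CV(1)+C\sum_{l:\,b_l\ge512}\Big(V(b_l)\wedge\Big(\frac D{b_l\,\omega_{b_l}}+l^2b_*\Big)\Big)\le C(\Phi+\Psi).$$
The last step uses that $V(1)$ is the term $b=1$ of $\Phi$. Lemma 5.1 completes the proof. ∎

### Proof of Lemma 5.1

Let $\Xi=\max_A(\|\xi_A\|^2-8\,\mathrm{pen}(A))\ge0$, where $A$ runs over all subsets of the level. For $|A|=k$ we have $\binom Dk\le e^{\mathrm{pen}(A)}$, $\mathrm{pen}(A)\ge k$ and $\mathbb Ee^{\|\xi_A\|^2/4}=2^{k/2}$. Hence
$$\mathbb Ee^{\Xi/4}\le\sum_{k\ge0}(\sqrt2/e)^k\le3,$$
and $\mathbb E\Xi\le5$.

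For $A\subset S$, the definition of $\hat A$ gives
$$\|y_{A\setminus\hat A}\|^2+17\,\mathrm{pen}(\hat A)\le\|y_{\hat A\setminus A}\|^2+17\,\mathrm{pen}(A)\le2\|\theta_{A^c}\|^2+16\,\mathrm{pen}(\hat A)+2\Xi+17\,\mathrm{pen}(A).$$
This bounds $\|y_{A\setminus\hat A}\|^2+\mathrm{pen}(\hat A)$. Consequently
$$\|\hat\theta-\theta\|^2\le\|\xi_{\hat A}\|^2+\|\theta_{A^c}\|^2+2\|y_{A\setminus\hat A}\|^2+2\|\xi_A\|^2\le C\big(\|\theta_{A^c}\|^2+\mathrm{pen}(A)+\Xi\big).$$

Take $A=S\cap\{k:\theta_k^2>t\}$. The inequality $\ln(ex)\le x$ gives $\mathrm{pen}(A)\le t|A|+De^{-t}$. Thus
$$\|\theta_{A^c}\|^2+\mathrm{pen}(A)\le\|\theta_{S^c}\|^2+V(t)+De^{-t}.$$
Take expectations and then the infimum over $t$. ∎

### Proof of Lemma 5.2

Write $M=M_l$ and $X=X_l$. Since $l\le j$, we have $M\ge64\omega j$. The $M$ nodes cover a uniform random set of $Mb$ indices, independent of $\xi$.

*First inequality.* Let $X'$ count the covered indices with $\theta_k^2\ge b/4$, and $X''$ those with $\xi_k^2\ge b/4$. Then $X\le X'+X''$. Put $z=M/(2b\omega_b)$, so that an alarm forces $X'\ge z$ or $X''\ge z$.

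At most $4V(b)/b$ indices of the level have $\theta_k^2\ge b/4$. Hence $\mathbb EX'\le4MV(b)/D$, and $\mathbb P(X'\ge z)\le8b\omega_bV(b)/D$.

The variable $X''$ is binomial with mean at most $Mbe^{-b/8}$. For $b\ge512$ we have $2eb^3e^{-b/8}\le e^{-b/16}$. Chernoff's bound therefore gives
$$\mathbb P(X''\ge z)\le(e\,\mathbb EX''/z)^z\le e^{-bz/16}\le e^{-M/(32\omega)}\le1/D .$$

*Second inequality.* Call a node *empty* if it contains no $k$ with $\theta_k^2\ge64b$. For such a $k$, we have $y_k^2\ge64b$ with probability at least $1/2$. By (5.2), a nonempty node thus contributes to $X$ with probability at least $e^{-1/2}/2\ge1/4$. Given the permutation, different nodes contribute independently. Hence
$$\mathbb Ee^{-X}\le\mathbb E\prod_I\Big(\frac78+\frac18\mathbf 1_{\{I\text{ empty}\}}\Big),$$
where the product is over the $M$ nodes.

Put $x=bK_b/D$. Any $i$ given nodes are all empty with probability at most $(1-K_b/D)^{ib}\le e^{-ix}$. Expanding the product, we obtain
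$$\mathbb Ee^{-X}\le\Big(\frac78+\frac18e^{-x}\Big)^M\le e^{-M(x\wedge1)/16}.$$

If $x\le32/(b\omega_b)$, the claim is trivial. Otherwise $1/(b\omega_b)\le(x\wedge1)/32$, and Markov's inequality gives
$$\mathbb P(\text{no alarm at }b)\le e^{-M(x\wedge1)/32}.$$
It remains to check that $xe^{-M(x\wedge1)/32}\le32/M$. This is clear for $x\le1$. For $x>1$, use $x\le D\le e^{M/64}$ and $e^{-M/64}\le32/M$. ∎

### Proof of Lemma 5.3

Each visited node costs at most two queries, so we count visited nodes. Call a node $I$ *heavy* if $\|\theta_I\|^2>|I|$ and *noisy* if $\|\xi_I\|^2>5|I|$. A node is noisy with probability at most $e^{-|I|}$. A node that is neither heavy nor noisy has $\|y_I\|^2\le11|I|$. By (5.1) it passes with conditional probability at most $1/4$.

A heavy node of size $b$ has $\sum_{k\in I}(\theta_k^2\wedge b)\ge b$. By Markov's inequality over the permutation, this has probability at most $V(b)/D$. So the expected number of heavy nodes is at most
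$$\sum_b\frac Db\Big(1\wedge\frac{V(b)}D\Big)\le\omega\Phi.\tag{5.3}$$

For a given round of searches, imagine that the tests (3.1) are drawn at all nodes, visited or not. The *cluster* of $I$ consists of the nodes $I'\subset I$ such that every node $I''$ with $I'\subsetneq I''\subset I$ passes and is not heavy. Every visited node belongs to the cluster of a starting node, or to the cluster of a half of its smallest heavy strict ancestor in the search.

Call $I$ *bad* if it contains a noisy node of size at least $\sqrt{|I|}$. If $|I|=2^i$ and $I$ is not bad, the conditional mean size of its cluster is at most
$$\sum_{d=0}^i2^d\,4^{-(d\wedge(i/2))}\le4 .$$
In all cases this conditional mean is at most $Z_I=4+2|I|\mathbf 1_{\{I\text{ bad}\}}$. Since $\mathbb P(I\text{ bad})\le2\sqrt{|I|}\,e^{-\sqrt{|I|}}$, we have $\mathbb EZ_I^2\le C$. The variables $Z_I$ depend only on the permuted noise, which is independent of the permutation and hence of the set of heavy nodes.

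Round $l$ of Step 1 has $M_l$ starting nodes and covers a fraction at most $2^{-l}$ of the level. By the computation in (5.3), it visits on average at most $C(M_l+2^{-l}\omega\Phi)$ nodes. The sum over $l$ is at most $C(q+\omega\Phi)$.

In Step 2, the clusters below heavy nodes contribute at most $C\omega\Phi$ on average, because we may sum over all heavy nodes whatever the value of $\hat b$. The starting nodes contribute at most $\mathbb E\Sigma_{\hat b}$, where $\Sigma_b=\sum_{|I|=b}Z_I$.

The size $\hat b$ depends on the noise, so this last term needs care. For fixed $b$, the sum $\Sigma_b$ has $D/b$ independent terms, and its mean and variance are at most $CD/b$. The inequality $z\le a+z^2/a$ with $a=D/b$ yields
$$\Sigma_{\hat b}\le C\frac D{\hat b}+\sum_b\frac bD(\Sigma_b-\mathbb E\Sigma_b)^2 .$$
The last sum has mean at most $C(j+1)\le Cq$. ∎

### Proofs of Theorems 3.1, 4.1(i) and 4.2(i)

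We use only the constraint $\|(c_j)\|_{\ell_r}\le R$. Since $c_j$ is nondecreasing in $\pi$, we may assume $\pi\le2$. Put
$$s'=s-\delta,\qquad u_j=\frac{2^j}N,\qquad v_j=\frac{2^j}{NQ},\qquad\rho=\frac\pi{1+\pi\delta}.$$
Note that $1-\pi/2=\pi\delta$, $Q^{s'}=N^\delta$ and $\delta\rho<1$.

Attach an index $j$ to the quantities of Section 3.2. We have $\|\theta_j\|_{\ell_\pi}^\pi=c_j^\pi Nu_j^{-\pi s'}$. The inequalities $x^2\wedge t\le|x|^\pi t^{\pi\delta}$ and $\|\theta_j\|\le\|\theta_j\|_{\ell_\pi}$ give
$$V_j(t)\le N\big(c_ju_j^{-s'}t^\delta\big)^\pi,\qquad V_j(Nz)\le N\big(c_jv_j^{-s'}z^\delta\big)^\pi,\qquad V_j(\infty)\le c_j^2Nv_j^{-2s'}.\tag{5.4}$$

Let $e_j=V_j(\infty)\wedge\Psi_j$ and $e_j'=V_j(2^j/q_j)$. The levels above $J$ contribute $O(2^{-2Js'})=o(1/n)$ to the risk. Proposition 3.1 therefore yields
$$n\,\mathbb E_f\|\hat f-f\|_2^2\le C\Big(J+\sum_j\Gamma_j+\sum_j\min\{e_j',\ \Phi_j+e_j\}\Big),\tag{5.5}$$
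$$\mathbb E_fT\le C\Big(\omega J^5+\sum_jp_j+\omega\sum_j\Phi_j\Big),\tag{5.6}$$
with sums over $\tau\le j\le J$.

Define the profile
$$p_j(s,\pi)=Q\,(1+|\log_2v_j|)^{-2},$$
whose sum over $j$ is $O(Q)$. The next lemma is proved after the present proof.

**Lemma 5.4.** *The following bounds hold uniformly on the ball.*

*(a) $\Gamma_j\le CN(u_j\wedge u_j^{-1})^\epsilon$. If $s>2\delta$, the same bound holds for $\Phi_j$.*

*(b) If $s\le2\delta$, then $\sum_j\Phi_j\le CJ^2N(Q/N)^{\delta\rho}$. If $s=2\delta$ and $\omega=(\ln n)^\lambda$, then $\sum_j\Phi_j\le CN$.*

*(c) Let $\delta>0$ and $p_j\ge p_j(s,\pi)$ for all $j$. Then $\sum_je_j\le CN$. If moreover $s<2\delta$, then $\sum_je_j'\le CN$.*

*(d) Suppose that $\delta=0$, or that $p_j\ge Qn^\kappa$ for all $j$ and some $\kappa>0$. Then $\sum_je_j=o(N)$. If moreover $s\le2\delta$, then $\sum_je_j'=o(N)$.*

Theorem 3.1 is the case $\delta=0$. It follows from (5.5), (5.6), (a) and (d).

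For Theorem 4.1(i) with $\delta>0$, take $p_j=p_j(s,\pi)$.

- If $s>2\delta$, take $\omega=1$. Use (a), (c) and $Q\le N$.
- If $s<2\delta$, take $\omega=1$. The risk is controlled by (a) and by the bound on $e_j'$ in (c). Here $Q/N$ is a positive power of $n$ and $\delta\rho<1$, so (b) gives $\sum_j\Phi_j=O(Q)$.
- If $s=2\delta$, then $Q=N$. Take $\omega=(\ln n)^\lambda$. By (a), (b) and (c), the right side of (5.5) is $O(N)$ and that of (5.6) is $O(\omega N)$.

For Theorem 4.2(i), take $\omega=1$ and
$$p_j=\frac{n^\gamma}J+\sum_{(s,\pi)\in\mathcal F}p_j(s,\pi).$$
Then $\sum_jp_j=O(n^\gamma)$. The pairs in $\mathcal F$ are treated as above. If $\gamma(s,\pi)<\gamma$, then (d) applies for large $n$, and (a) and (d) bound the risk. The sum $\sum_j\Phi_j$ is $O(N)$ when $s>2\delta$, by (a). It is $O(J^2Q)=o(n^\gamma)$ when $s\le2\delta$, by (b). ∎

### Proof of Lemma 5.4

(a) If $u_j\le1$, use $\Gamma_j\le2^j$ and $\Phi_j\le2^{j+1}$. Let $u_j>1$. For $\Gamma_j$, take $t=2\ln u_j$ and apply (5.4).

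If $s>2\delta$, then $s'>\delta$, and we can choose $\eta\in(0,1)$ with $\pi\delta<\eta/(1-\eta)<\pi s'$. Then
$$\Phi_j\le\sum_bV_j(b)^{1-\eta}(Nu_j/b)^\eta\le CNu_j^{\eta-(1-\eta)\pi s'}\sum_bb^{(1-\eta)\pi\delta-\eta},$$
and both exponents are negative.

(b) Here $\delta>0$. For $a,a'>0$, summing two geometric series gives
$$\sum_b\big(Ab^a\wedge A'b^{-a'}\big)\le C_{a,a'}\,A^{a'/(a+a')}A'^{\,a/(a+a')}.\tag{5.7}$$
Combined with (5.4), this shows that for every $w\ge1$,
$$\sum_b\Big(V_j(b)\wedge\frac{2^j}{bw}\Big)\le CN\big(c_ju_j^{\delta-s'}w^{-\delta}\big)^\rho .\tag{5.8}$$
For $u_j\le Q$, take $w=1$ and use $s'\le\delta$ to get $\Phi_j\le CN(Q/N)^{\delta\rho}$. For $u_j>Q$, we have $\Phi_j\le(J+1)V_j(\infty)\le CJN$. Since $Q\ge N$, the first claim follows.

Now let $s=2\delta$. Then $s'=\delta$, $1/\rho=s+1/2$ and $\lambda\delta\rho=(1-\rho/r)_+$. The levels with $u_j\le1$ contribute $O(N)$. The levels with $v_j>n$ contribute at most $CJ^2Nn^{-2s'}$.

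There remain $O(\ln n)$ levels. On these we use $1/\omega_b\le1/\omega+1/b$. Then (5.8) with $w=\omega$, and (5.7) with $a'=2$, give
$$\Phi_j\le CN\omega^{-\delta\rho}c_j^\rho+CNu_j^{-\pi\delta/(2+\pi\delta)} .$$
By Hölder's inequality, the sum of $c_j^\rho$ over these levels is at most $C(\ln n)^{(1-\rho/r)_+}=C\omega^{\delta\rho}$. The second claim follows.

(c) Both $e_j$ and $e_j'$ are at most $V_j(\infty)$. By (5.4), the levels with $v_j>1$ therefore contribute $O(N)$.

For $v_j\le1$, put $z_j=2^j/(Nq_j)$, so that $z_j\le v_j(1+|\log_2v_j|)^2\le C$. For $\eta\in(0,1)$, (5.4) gives
$$\Psi_j\le\sum_{l\ge1}(l^2Nz_j)^{1-\eta}\big(CNv_j^{-\pi s'}2^{-l\pi\delta}\big)^\eta\le CNz_j^{1-\eta}v_j^{-\eta\pi s'} .$$
For $\eta$ small enough, this is at most $CNv_j^{1/2}$, whose sum over these levels is $O(N)$.

If $s<2\delta$, then $\delta>s'$ and
$$e_j'=V_j(Nz_j)\le CNv_j^{\pi(\delta-s')}(1+|\log_2v_j|)^{2\pi\delta}.$$
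This also has sum $O(N)$.

(d) We always have $\Psi_j\le j^32^j/q_j$. If $\delta=0$, this gives $e_j\le CN\big(u_j^{-2s}\wedge(u_j/j)\big)$. The levels with $2^j\le\sqrt N$ contribute $O(\sqrt N)$. On the other levels $j\ge c\ln n$, so they contribute $O(N(\ln n)^{-2s/(1+2s)})$.

If $p_j\ge Qn^\kappa$, then
$$e_j\le CN\big(v_j^{-2s'}\wedge J^3v_jn^{-\kappa}\big),\qquad e_j'\le CN\big(v_j^{-2s'}\wedge v_j^{\pi(\delta-s')}n^{-\kappa\pi\delta}\big).$$
Distinguish whether $v_j$ is above or below a small positive power of $n$. This gives $e_j\le CNn^{-\epsilon}$ for all $j$, and the same bound for $e_j'$ when $0<s'\le\delta$. There are at most $J$ levels, so both sums are $o(N)$. ∎

### Proofs of Theorems 4.1(ii), 4.2(ii) and Proposition 3.2

Consider a procedure whose risk on $B$ is at most $C_1N/n$. We call *record* the auxiliary random variable together with all the answers.

By Gram–Schmidt orthonormalization, and after discarding redundant queries, we may assume that $h_1,\dots,h_T$ are orthonormal. Given the past, $\sqrt n\,Y(h_i)$ then has law $\mathcal N(\sqrt n\langle h_i,f\rangle,1)$.

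*Step 1: the cost is at least $cN$.* We adapt the Gaussian measure method of Heinrich (1992). Suppose that the cost is at most $\eta N$, for a fixed $\eta>0$. Let $D=2^j$ be the least power of two not smaller than $8\eta N$, and let $\sigma=RD^{-s-1/2}$. All coefficients outside level $j$ are set to zero.

First give $\beta_{j,\cdot}$ the prior $\mathcal N(0,\sigma^2\mathrm{Id}_D)$. The likelihood of the record depends on $\beta_{j,\cdot}$ only through $T$ linear forms. So, on $\{T\le D/2\}$, the posterior is still $\mathcal N(0,\sigma^2\mathrm{Id})$ on a subspace of dimension $D/2$. For $x\in(0,1)$, Anderson's inequality shows that the event
$$E=\{T\le D/2,\ \|\hat f-f\|_2^2\le x\sigma^2D/2\}$$
has probability at most $\mathbb P(\chi^2_{D/2}\le xD/2)\le(ex)^{D/4}$.

Now use the uniform prior on $[-\sigma,\sigma]^D$, which is supported by $B$. Its density is at most $3^D$ times the Gaussian density. For a small absolute constant $x$, we get $\mathbb P(E)\le1/4$ under this prior. Markov's inequality gives $\mathbb P(T>D/2)\le1/4$. The maximal risk is thus at least
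$$x\sigma^2D/4\ge c\,\eta^{-2s}N^{-2s}=c\,\eta^{-2s}N/n .$$
This is impossible if $\eta$ is small in terms of $B$ and $C_1$.

The next two steps use the following lemma, proved at the end of the present proof. It is a variant of the argument of Arias-Castro, Candès and Davenport (2013).

Take finitely many disjoint finite groups $G$ of wavelet indices, with amplitudes $a_G>0$. Define a prior on $\theta=\sqrt n\beta$ as follows. Independently for each $G$, with probability $1/2$ let $\theta_G=0$. Otherwise, put the value $a_G$ at one uniformly chosen index of $G$ and zero at the others. All remaining coefficients vanish.

Let $P_{G,0}$ be the law of the record given $\theta_G=0$, and $P_{G,\nu}$ its law given that the chosen index is $\nu$. Put
$$t_G=\frac1{|G|}\sum_{\nu\in G}d_{TV}(P_{G,0},P_{G,\nu}),\qquad w_G=\mathbb E\Big[\sum_{i\le T}\sum_{\nu\in G}\langle h_i,\psi_\nu\rangle^2\ \Big|\ \theta_G=0\Big].$$

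**Lemma 5.5.** *Let $\hat\theta$ be $\sqrt n$ times the coefficients of $\hat f$. Under this prior,*
$$\mathbb E\|\hat\theta_G-\theta_G\|^2\ge\frac{a_G^2}8(1-t_G),\qquad t_G^2\le\frac{a_G^2w_G}{4|G|},\qquad\sum_Gw_G\le2\,\mathbb ET .$$

*Step 2: lower bounds at $f=0$.* Let $a^2=16C_1N$, and let $j$ be the largest level with $2^{j(s+1/2-1/\pi)}a/\sqrt n\le R$. Then $2^j\asymp N^{s/(s+1/2-1/\pi)}$. Take a single group, consisting of level $j$, with amplitude $a$. The prior is supported by $B$, so Lemma 5.5 forces $t_G\ge1/2$.

Here $w_G\le\mathbb E_0T$, and hence $\mathbb E_0T\ge2^j/a^2$. For $\pi\le2$ we have $2^j\asymp NQ$, so
$$\mathbb E_0T\ge cQ .\tag{5.9}$$
Step 1 and (5.9) prove Theorem 4.1(ii), except when $s=2\delta$ and $\lambda>0$. They also prove Theorem 4.2(ii), because every ball contains $0$ and $Q=1$ when $\pi\ge2$.

Suppose now that only basis elements are queried. Couple $P_{G,0}$ and $P_{G,\nu}$ by using the same noise and the same auxiliary variable. The records agree unless $\psi_\nu$ is queried under $f=0$. Thus $1/2\le t_G\le2^{-j}\mathbb E_0T$, which proves Proposition 3.2.

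*Step 3: the case $s=2\delta$, $\lambda>0$.* Suppose that the cost is at most $m=\eta N(\ln n)^\lambda$, for a fixed $\eta>0$. We use the levels $j$ with $N^{1/4}\le u_j\le N^{1/2}$. Their number $L$ is of order $\ln n$. Put
$$a_j^2=\frac{2^jL}{8m},\qquad k_j=\big\lfloor R^\pi L^{-\pi/r}Nu_j^{-\pi\delta}a_j^{-\pi}\big\rfloor .$$
Since $\pi\delta+\pi/2=1$, the number $k_j$ equals $N/u_j$ up to constants and powers of $\ln n$. So $1\le k_j\le2^j$ for large $n$.

At level $j$, form $k_j$ groups of size $\lfloor2^j/k_j\rfloor\ge2^{j-1}/k_j$, each with amplitude $a_j$. Under the resulting prior, $c_j\le RL^{-1/r}$ at each of the $L$ levels. The prior is therefore supported by $B$.

Let $w_j$ be the sum of the $w_G$ at level $j$. By Lemma 5.5, $\sum_jw_j\le2m$, so at least half of the levels have $w_j\le4m/L$. At such a level, Jensen's inequality shows that the average of the $t_G$ is at most $(a_j^2w_j/2^{j+1})^{1/2}\le1/2$. That level contributes at least
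$$k_ja_j^2/16\ge cNL^{-\pi/r}(NL/m)^{\pi\delta}$$
to $n$ times the Bayes risk.

We have $\pi\delta\lambda=1+\pi\delta-\pi/r$. Summing over these levels therefore gives $C_1N\ge c\,\eta^{-\pi\delta}N$, with $c$ independent of $\eta$. This is impossible for small $\eta$. ∎

### Proof of Lemma 5.5

Use the event $\{\|\hat\theta_G\|\ge a_G/2\}$ to test whether $\theta_G\ne0$. This test errs with probability at least $(1-t_G)/2$. When it errs, $\|\hat\theta_G-\theta_G\|^2\ge a_G^2/4$. This proves the first inequality.

For the second, we may assume $w_G<\infty$. Fix the coefficients outside $G$ and apply the chain rule for the Kullback–Leibler divergence to the successive Gaussian answers, up to the stopping time $T$. Then average over those coefficients, using convexity. This gives
$$KL(P_{G,0},P_{G,\nu})\le\frac{a_G^2}2\,\mathbb E\Big[\sum_{i\le T}\langle h_i,\psi_\nu\rangle^2\ \Big|\ \theta_G=0\Big].$$
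The inequalities of Pinsker and Jensen now yield the bound on $t_G^2$.

The third inequality follows from $\mathbb P(\theta_G=0)=1/2$ and $\sum_\nu\langle h_i,\psi_\nu\rangle^2\le1$. ∎

### Proof of Corollary 4.1

On the stated range, $\gamma(s,\pi)$ attains its maximum $1/(4s_0^2-1)$ only at $(s_0,1)$. By Theorem 4.2(ii), it is necessary that
$$\frac1{4s_0^2-1}\le\frac1{1+2s_1},$$
that is, $s_1\le2s_0^2-1$.

Conversely, this inequality and $s_1>s_0$ force $s_0>1$. The pair $(s_0,1)$ is then off the line $s=2\delta$. Apply Theorem 4.2(i) with $\gamma=1/(4s_0^2-1)$ and $\mathcal F=\{(s_0,1)\}$. ∎

### Proof of Theorem 4.3

We may assume $1\le\ell_n\le\ln n$. Run (3.2) with $\omega=1$ and $p_j=n^\gamma/J$. By (5.6) and Lemma 5.4, this costs $O(N+n^\gamma)$ on the balls considered, and Lemma 5.4(d) applies to them.

Put $m=\lceil\ln^5n\rceil$. A level with $2^j\le m$ is declared *full*. At every other level $j\le J$, query $m$ coordinates drawn without replacement and compute
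$$F_j=1-\frac{\sqrt2}m\sum e^{-y_k^2/2},$$
where the sum is over the sampled indices. This is a subsampled form of a statistic of Zhang (2005). Declare the level full if $F_j>1/\ell_n$.

Query all coefficients of the full levels. Let $f^*$ agree with $\tilde f$ on these levels and on the scaling coefficients, and with $\hat f$ elsewhere.

The mean of $F_j$ is $\mu_j=2^{-j}\sum_k(1-e^{-\theta_{j,k}^2/4})$, and
$$V_j(1)/5\le2^j\mu_j\le V_j(1).$$
Apply Hoeffding's inequality first to the noise and then to the sampling. This gives
$$\mathbb P\big(|F_j-\mu_j|>1/(2\ell_n)\big)\le4e^{-c\ln^3n}.\tag{5.10}$$
The right side is negligible against any fixed power of $2^{-J}$.

*The cost.* By (5.10), the additional expected number of queries is at most
$$CJm+\sum_j2^j\mathbf 1_{\{\mu_j\ge1/(2\ell_n)\}}+o(1)\le CJm+2\ell_n\sum_jV_j(1)+o(1).$$
This is $O(\ell_nN)$, because $V_j(1)\le CN(u_j\wedge u_j^{-\epsilon})$ by (5.4) and the bound $V_j(1)\le2^j$.

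*The risk.* The loss on the full levels and the scaling coefficients is at most $\|\tilde f-f\|_2^2$. The levels above $J$ contribute $o(1/n)$.

Consider a level with $\mu_j\ge2/\ell_n$. It fails to be full with probability at most the right side of (5.10). We have $\|\hat\theta_j-\theta_j\|^2\le\|\theta_j\|^2+\|\xi_j\|^2$, and this has second moment $O((n+2^J)^2)$. By the Cauchy–Schwarz inequality, such failures contribute $o(1/n)$ in total.

At the remaining levels, $V_j(t)\le10\,t\,2^j/\ell_n$ for $t\ge1$. Taking $t=\sqrt{\ell_n}$ in $\Gamma_j$, and using (5.7) for $\Phi_j$, we find
$$\Gamma_j+\Phi_j\le CNu_j\ell_n^{-1/2}.$$
Moreover $\sum_j(u_j\ell_n^{-1/2}\wedge u_j^{-\epsilon})\to0$. By Lemma 5.4(a), the sum of the $\Gamma_j$ over these levels is therefore $o(N)$. So is the sum of the $\Phi_j$ when $s>2\delta$.

Finally, Lemma 5.4(d) gives $\sum_je_j=o(N)$, and $\sum_je_j'=o(N)$ when $s\le2\delta$. By Proposition 3.1, the risk of $\hat f$ on these levels is $o(N/n)$, uniformly on $B$. ∎

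## References

[W] *Wavelet procedures, Lepski method and minimax optimality over Besov spaces.* The source paper, cited by its running title.

Alon, N., Matias, Y. and Szegedy, M. (1999). The space complexity of approximating the frequency moments. *J. Comput. System Sci.* 58.

Arias-Castro, E., Candès, E. J. and Davenport, M. A. (2013). On the fundamental limits of adaptive sensing. *IEEE Trans. Inform. Theory* 59.

Arias-Castro, E. and Eldar, Y. C. (2011). Noise folding in compressed sensing. *IEEE Signal Process. Lett.* 18.

Birgé, L. and Massart, P. (2001). Gaussian model selection. *J. Eur. Math. Soc.* 3.

Blanchard, G., Hoffmann, M. and Reiß, M. (2018). Early stopping for statistical inverse problems via truncated SVD estimation. *Electron. J. Stat.* 12.

Cohen, A., Daubechies, I. and Vial, P. (1993). Wavelets on the interval and fast wavelet transforms. *Appl. Comput. Harmon. Anal.* 1.

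Donoho, D. L. (2006). Compressed sensing. *IEEE Trans. Inform. Theory* 52.

Donoho, D. L. and Johnstone, I. M. (1998). Minimax estimation via wavelet shrinkage. *Ann. Statist.* 26, 879–921.

Haupt, J., Castro, R. M. and Nowak, R. (2011). Distilled sensing: adaptive sampling for sparse detection and estimation. *IEEE Trans. Inform. Theory* 57.

Heinrich, S. (1992). Lower bounds for the complexity of Monte Carlo function approximation. *J. Complexity* 8.

Indyk, P., Price, E. and Woodruff, D. P. (2011). On the power of adaptivity in sparse recovery. *Proc. 52nd IEEE FOCS.*

Johnstone, I. M. and Silverman, B. W. (2005). Empirical Bayes selection of wavelet thresholds. *Ann. Statist.* 33.

Juditsky, A. (1997). Wavelet estimators: adapting to unknown smoothness. *Math. Methods Statist.* 6.

Kushilevitz, E. and Mansour, Y. (1993). Learning decision trees using the Fourier spectrum. *SIAM J. Comput.* 22.

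Lepskii, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* 35.

Yang, Y., Pilanci, M. and Wainwright, M. J. (2017). Randomized sketches for kernels: fast and optimal nonparametric regression. *Ann. Statist.* 45.

Zhang, C.-H. (2005). General empirical Bayes wavelet methods and exactly adaptive minimax estimation. *Ann. Statist.* 33, 54–100.
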